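# An Auxiliary Class Is Worth a Labeled Example: Optimal Rates for Unsupervised Transfer Classification

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Unsupervised transfer classification asks for a classifier of a target class that has no labeled example. The learner sees the labels of $K$ auxiliary classes and how often the target co-occurs with each of them. Existing guarantees rely on a model that links the target to the auxiliary classes, such as conditional independence. We show that no such model is needed. For every data set and every collection of $K+1$ classes, an efficient algorithm has leave-one-class-out excess log loss $O(B\sqrt{\bar L/K}+B^2/K)$. The comparison is with maximum entropy models of norm at most $B$ trained separately on all the labels of each class, and $\bar L$ is their average loss. This is the rate of supervised learning with $K$ labeled examples. Matching lower bounds show that, over a wide range of parameters, the two minimax risks agree up to universal constants. We also bound the effect of taking the co-occurrences from an external source, and characterize the families of classes that can be learned from approximate co-occurrences.

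**Keywords:** Unsupervised Transfer Classification, Zero-Shot Learning, Maximum Entropy, Minimax Rates

## 1. INTRODUCTION

Labeling examples for a new class is expensive, whereas a search engine can report how often two class names occur together. Yang, Jin, Jain, Zhou and Tong [16] proposed to learn a *target class* from such *class information* and from examples labeled only for other, *auxiliary* classes. They estimated the sufficient statistics of a maximum entropy model and proved consistency when the features are independent of each auxiliary label given the target label. This assumption forces the centroids of all the classes to lie on one line.

Their experiments suggest something more general. They held out each class in turn and asked how many labeled examples a supervised learner needs to do equally well. The answer was hundreds on data sets with 22 and 53 classes, and thousands on data sets with 159 and 983 classes. This raises two questions. Can class information replace labels when nothing is assumed about the classes? If so, how many labels is it worth?

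We answer both questions in the same leave-one-class-out protocol. Our contributions are the following.

- We give an efficient algorithm that, from $K$ co-occurrence counts, attains the risk bound of supervised learning with $K$ labeled examples (Theorem 2). The bound includes the fast $1/K$ rate at small loss, has no logarithmic factors, and holds for arbitrary classes.
- We prove matching lower bounds for both kinds of supervision (Theorem 3).
- We find the exact minimax error for the sufficient statistics and extend the upper bound to external sources (Theorem 4).
- We characterize, up to polynomial factors, the families of classes that can be learned from approximate class information (Theorem 5).

Section 2 discusses earlier work. Section 3 presents the algorithm and its guarantee, Section 4 compares class information with labels, and Section 5 concludes. The proofs are in the appendix.

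## 2. RELATED WORK

**Zero-Shot Learning** The closest work is [16]. COSTA [11] also builds classifiers for unseen labels from co-occurrences, by combining the classifiers of seen labels. Zhang et al. [18] bound generalization to new labels for a bilinear model in given semantic codes. Mehta and Harchaoui [10] bound the gap between zero-shot and direct prediction using a measure of conditional dependence. Mazzetto et al. [9] prove lower bounds for classifiers that see only the attributes of an example. In contrast, we compete with a separate supervised model for each class, and no term in our bound measures how the classes are related.

**Maximum Entropy Learning** The logistic loss depends on the labels through a single mean vector, and an error in this vector controls the excess loss [2, 6]. This fact also underlies learning from label proportions [13, 12]. Srebro, Sridharan and Tewari [15] proved the supervised rate that we match. Learning from statistics fixed in advance is studied in [4, 7]. Theorem 5 follows [7] in applying duality to differences of classes.

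**Online Learning** Ridge regression from label descriptions to feature vectors is a known zero-shot method [14]. Theorem 4(a) is a classical type of bound for noiseless regression [3, 17], applied with classes in the role of examples. It yields only the rate $B/\sqrt K$. Our main algorithm uses score corrections resembling those of [8], adaptive gradient steps [5], and the reduction from approachability to regret [1]. Its new ingredient is a nonsymmetric kernel that can be computed from class information and whose symmetric part is an unobservable correlation between residuals.

## 3. TRANSFER WITHOUT ASSUMPTIONS ON THE CLASSES

### 3.1 Problem Definition

There are $n$ examples with feature vectors $f_1,\dots,f_n\in\mathbb R^d$, scaled so that $\frac1n\sum_i\|f_i\|^2\le1$. The norm is Euclidean. For $u,v\in\mathbb R^n$ let

$$\langle u,v\rangle=\frac1n\sum_i u_iv_i,\qquad F(u)=\frac1n\sum_i u_if_i .$$

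By Cauchy–Schwarz, $\|F(u)\|^2\le\langle u,u\rangle$.

A class is a vector $y\in\{0,1\}^n$. Let $y^0,\dots,y^K$ be arbitrary classes, with $K\ge1$. When $y^t$ is the target, the learner receives

- the features and the auxiliary classes $y^k$, $k\neq t$;
- the prior $\langle y^t,\mathbf 1\rangle$ and the co-occurrences $\langle y^t,y^k\rangle$, $k\ne t$.

This is equivalent to the input in [16]. As in the experiments there, performance is averaged over $t$.

### 3.2 Maximum Entropy with Estimated Statistics

The log loss of a score vector $h\in\mathbb R^n$ is

$$L(y,h)=\frac1n\sum_i\big(\ln(1+e^{h_i})-y_ih_i\big).$$

For the linear scores $h_\lambda=(\lambda\cdot f_i)_i$ it equals $Z(\lambda)-\lambda\cdot F(y)$, where $Z(\lambda)=\frac1n\sum_i\ln(1+e^{\lambda\cdot f_i})$. Fix $B\ge1$ and define

$$L^*(y)=\min_{\|\lambda\|\le B}L(y,h_\lambda),\qquad \bar L=\frac1{K+1}\sum_{t=0}^K L^*(y^t).$$

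Given an estimate $\widehat F$ of $F(y)$, let $\mathrm{ME}(\widehat F)$ minimize $Z(\lambda)-\lambda\cdot\widehat F$ over $\|\lambda\|\le B$, with ties broken by a fixed rule. This is the dual of maximizing the average entropy of predictions $p\in[0,1]^n$ minus the penalty $B\|F(p)-\widehat F\|$.

If $\hat\lambda=\mathrm{ME}(\widehat F)$ and $\lambda^*$ attains $L^*(y)$, the optimality of $\hat\lambda$ gives

$$0\le L(y,h_{\hat\lambda})-L^*(y)\le(\hat\lambda-\lambda^*)\cdot(\widehat F-F(y))\le2B\|\widehat F-F(y)\|. \tag{1}$$

### 3.3 Estimating the Statistics from Class Information

Suppose we have a score vector $h(y)$ for each class $y$. Define its predictions, residual and uncertainty by

$$p_i(y)=\frac1{1+e^{-h_i(y)}},\qquad r(y)=y-p(y),\qquad V(y)=\langle p(y),\mathbf 1-p(y)\rangle>0 .$$

Only $F(r(y))$ remains to be estimated. If the current loss is $\ell$ and the features are bounded, $m$ labeled examples do this with error $O(\sqrt{\ell/m})$. We want the same accuracy from $m$ auxiliary classes.

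A natural approach is to regress $r(y)$ on the residuals $r(z)$ of auxiliary classes $z$. It requires $\langle r(y),r(z)\rangle$ and hence $\langle y,p(z)\rangle$, which is not part of the class information. The learner can, however, compute

$$a(y,z)=\langle r(y),z\rangle=\langle y,z\rangle-\langle p(y),z\rangle,\qquad b(y,z)=\langle p(y),r(z)\rangle .$$

These satisfy

$$a(y,z)-b(z,y)=\langle r(y),r(z)\rangle . \tag{2}$$

The first term on the left is observable when $y$ is the target, and the second when $z$ is the target.

Let $\omega(y,z)$ be $1$, $\frac12$ or $0$ according as $V(y)$ is greater than, equal to or less than $V(z)$. Set

$$\kappa(y,z)=(1-\omega(y,z))\,a(y,z)-\omega(y,z)\,b(y,z).$$

Since $\omega(y,z)+\omega(z,y)=1$, equation (2) gives

$$\kappa(y,z)+\kappa(z,y)=\langle r(y),r(z)\rangle. \tag{3}$$

When we average over the choice of target, the progress of the algorithm depends only on this symmetric part. The rest of $\kappa$ acts as noise. To control it, the algorithm also corrects the scores, so that large values of $\kappa$ force a decrease in the average loss.

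Below, $[x]=\max(-1,\min(1,x))$, and $\Pi$ is the projection onto the unit ball of $\mathbb R^d$.

---

**Algorithm 1** Estimating the sufficient statistics

1. **Input** scores $h(y)$, a length $m$ and a step size $\eta$. Set $s(y)=0\in\mathbb R^d$ for every class $y$.
2. For $k=1,\dots,m$, draw an auxiliary class $z=z_k$. For every class $y$, do the following. All right-hand sides use the values from the start of the step, and $a,b,\omega,\kappa$ are evaluated at $(y,z)$.
   - Set $g_k(y)=F(p(y))+\eta\,\kappa\,s(z)$.
   - Update $h(y)\leftarrow h(y)+\frac14\left[\frac a{V(y)}\right]z-\frac{\omega}{16}\left[\frac b{V(y)}\right]r(z)$.
   - Set $\xi_k(y)=F(y)-g_k(y)$ and $S_k(y)=\sum_{j\le k}\|\xi_j(y)\|^2$. If $S_k(y)>0$, update $s(y)\leftarrow\Pi\big(s(y)+\xi_k(y)/\sqrt{S_k(y)}\big)$.
3. **Output** $\widehat F(y)=\frac1m\sum_kg_k(y)$.

---

The first two items depend on the labels of $y$ only through $\langle y,z\rangle$, and they do not use $s(y)$. For the target, the learner executes only these two items. The third is defined for the target solely for the analysis.

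**THEOREM 1.** *Let $y,z_1,\dots,z_m$ be i.i.d. from any distribution on $\{0,1\}^n$. Let the initial map $h(\cdot)$ be independent of them, with $\mathrm E\,L(y,h(y))\le\ell$. With $\eta=\frac1{18}\sqrt{m/\ell}$, Algorithm 1 satisfies*

$$\mathrm E\,\|\widehat F(y)-F(y)\|\le21\sqrt{\ell/m}.$$

The proof is in Appendix A.

### 3.4 Risk Analysis

Better statistics give a better model by (1), and a better model gives better statistics by Theorem 1. The full algorithm alternates between the two.

---

**Algorithm 2** Learning the target class $y^t$

1. Let $\Lambda$ be the least number of the form $2^i$, $i\in\mathbb Z$, that is at least $\big(1+\sum_{k\ne t}L^*(y^k)\big)/(K+1)$. Let $J$ be the largest integer with $2^{J+1}\le K+1$. Set all scores to zero.
2. For $j=0,\dots,J$:
   - Set $m=2^j$, $D_j=(42B)^2/2^j$ and $\ell_j=2\Lambda+4D_j$.
   - Run Algorithm 1 with $\eta=\frac1{18}\sqrt{m/\ell_j}$, drawing auxiliary classes uniformly with replacement.
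   - For every class $y$, set $\lambda(y)=\mathrm{ME}(\widehat F(y))$ and $h(y)=h_{\lambda(y)}$.
3. **Output** $\hat\lambda_t=\lambda(y^t)$.

---

**THEOREM 2 (Main result).** *There is a universal constant $C$ such that, for all normalized features, all classes $y^0,\dots,y^K$ and all $B\ge1$,*

$$\frac1{K+1}\sum_{t=0}^K\mathrm E\,L(y^t,h_{\hat\lambda_t})\ \le\ \bar L+C\left(B\sqrt{\frac{\bar L}K}+\frac{B^2}K\right).$$

*The expectation is over the random choices of the algorithm.*

The proof is in Appendix B. The bound depends on neither $n$ nor $d$, and the maximum entropy model need not be well specified.

Say that $y$ has margin $\gamma$ if some unit vector $w$ satisfies $(2y_i-1)\,w\cdot f_i\ge\gamma$ for all $i$.

**COROLLARY 1.** *Suppose every class has margin $\gamma$ and $\gamma^2K\ge3$. With $B=\ln(\gamma^2K)/\gamma$, the average expected classification error of Algorithm 2 is $O\big(\ln^2(\gamma^2K)/(\gamma^2K)\big)$.*

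Indeed, $\bar L\le e^{-\gamma B}=1/(\gamma^2K)$, and a misclassified example has loss at least $\ln2$.

### 3.5 Implementation Issues

**Running Time** Algorithm 2 makes at most $K$ steps, each costing $O(Knd)$ arithmetic operations. It also solves $O(K\log(K+1))$ convex problems of the form $\mathrm{ME}$.

**Test Examples** Suppose the examples are i.i.d. and $\|f\|\le1$. The standard Rademacher bound holds uniformly over $\|\lambda\|\le B$, so the expected excess loss on new examples is larger by at most $O(B/\sqrt n)$.

## 4. THE VALUE OF CLASS INFORMATION

### 4.1 Comparison with Supervised Classification

We define two minimax excess losses. In both, the supremum ranges over all $n$, $d$ and features with $\|f_i\|\le1$. The learner knows all the features and may output any score function of the feature vector.

- $\mathcal R_{\rm class}$ is the minimax leave-one-class-out excess loss over collections of $K+1$ classes with $\bar L\le\Lambda$.
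- $\mathcal R_{\rm label}$ is the minimax excess loss over single classes with $L^*(y)\le\Lambda$, given $K$ pairs $(f_i,y_i)$ drawn uniformly with replacement.

**THEOREM 3.** *If $B\ge\max(100,3\ln K)$ and $B^2/K\le\Lambda\le1$, then, with universal constants,*

$$\mathcal R_{\rm class}=\Theta\big(B\sqrt{\Lambda/K}\big)\qquad\text{and}\qquad\mathcal R_{\rm label}=\Theta\big(B\sqrt{\Lambda/K}\big).$$

*Moreover, if $\gamma\le\frac14$ and $\gamma^2K\ge3$, every transfer learner has average error $\Omega(1/(\gamma^2K))$ on some collection of $K+1$ classes with margin $\gamma$.*

The proof is in Appendix C. In this range, one auxiliary class is worth a constant number of labeled examples in the worst case.

### 4.2 A Closed Form and External Sources

If we do not ask for adaptation to small loss, the constant can be found exactly. Let $u^j=2y^j-\mathbf 1$ and $\mu_j=F(u^j)$, so that $\mu_j$ determines $F(y^j)$. The learner can compute the matrix $\Gamma=(\langle u^j,u^k\rangle)_{j,k=0}^K$. Define the ridge estimate

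$$A=(\Gamma+I)^{-1},\qquad\hat\mu_t=-\frac1{A_{tt}}\sum_{k\ne t}A_{tk}\,\mu_k. \tag{4}$$

**THEOREM 4.** *(a) For all normalized features and all classes,*

$$\frac1{K+1}\sum_t\|\hat\mu_t-\mu_t\|^2\le\frac1{K+1},$$

*and no estimator has a smaller worst-case error.*

*(b) Let the $n$ examples, with their labels, be i.i.d. from a distribution $\mathcal D$ with $\mathrm E\|f\|^2\le1$. Let all of $\Gamma$ be computed instead from $n'$ i.i.d. examples of an external distribution $\mathcal D'$. Suppose $w=d\mathcal D/d\mathcal D'$ exists, and put $\rho^2=\mathrm E_{\mathcal D'}[w^2\|f\|^2]$. Then*

$$\Big(\frac1{K+1}\sum_t\mathrm E\,\big\|\hat\mu_t-\mathrm E_{\mathcal D}[u^tf]\big\|^2\Big)^{1/2}\le\frac\rho{\sqrt{K+1}}+\frac{2\rho}{\sqrt{n'}}+\frac3{\sqrt n}.$$

The proof is in Appendix D. The value in (a) is exactly the worst-case mean squared error of an average of $K+1$ labeled examples. In (b), the learner needs neither $w$ nor the external examples themselves.

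### 4.3 Other Families of Classes

Suppose all classes belong to a known family $\mathcal H\subseteq\{0,1\}^n$. Call two classes *far* if they disagree on more than an $\epsilon$ fraction of the examples. Assuming $\mathcal H$ contains a far pair, define

$$\gamma_\epsilon=\max_f\ \min_{y,y'\in\mathcal H\text{ far}}\|F(y)-F(y')\|,$$

where the maximum is over normalized features of any dimension. Let the prior and the co-occurrences of the target be reported with adversarial errors of at most $\tau>0$.

**THEOREM 5.** *(a) If $\tau\le\gamma_\epsilon/(6\sqrt K)$, some learner has classification error at most $\epsilon$ on all but $4/\gamma_\epsilon^2$ of the $K+1$ targets.*

*(b) If $\tau\ge\gamma_\epsilon\sqrt{2(K+1)}$, then for every learner there are classes and reports for which, in expectation, at least a quarter of the targets have error above $\epsilon/2$.*

The proof is in Appendix E. Learning with polynomially bounded $K$ and $1/\tau$ is therefore possible exactly when $1/\gamma_\epsilon$ is polynomially bounded. Whenever it is possible, matching the estimate (4) in suitable features suffices.

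### 4.4 Limitations

Let $w_0,\dots,w_K$ be nonconstant rows of a Sylvester–Hadamard matrix, and let $u^j=\pm w_j$. The class information never reveals the sign of the target.

With the single feature $w_0$, class $0$ has margin $1$ but cannot be learned. So the average over targets in Theorem 2 cannot be replaced by a maximum.

With all of $w_0,\dots,w_K$ as features, each class is a threshold of one feature, and $O(\log K)$ labeled examples identify it. So the equivalence with labels fails for $\ell_1$-bounded models on $\ell_\infty$-bounded features.

## 5. CONCLUSIONS

On average over the target, co-occurrences with $K$ arbitrary classes train a norm-bounded maximum entropy model at the same rate as $K$ labeled examples. The constant in Theorem 2 has not been optimized, and we have not tested the algorithm empirically. Two questions remain: whether the logarithm in Corollary 1 is necessary, and how accurate external class information must be to preserve the fast rate.

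## APPENDIX

## A. PROOF OF THEOREM 1

We regard Algorithm 1 as updating maps $h(\cdot)$ and $s(\cdot)$ defined on all of $\{0,1\}^n$. Let $h_k,s_k,r_k,V_k$ be the maps at the start of step $k$. Write $L_k=L(y,h_k(y))$, and let $\kappa_k$ be the value of $\kappa(y,z_k)$ in that step. We use the following fact twice.

$(\ast)$ *Given the initial scores and $z_1,\dots,z_{k-1}$, the maps $h_k$ and $s_k$ are fixed, and $y$ and $z_k$ are i.i.d.*

The loss on example $i$ is $-\ln(1-|r_i|)\ge|r_i|$, and $|r_i|$ is at least both $p_i(1-p_i)$ and $r_i^2$. Hence

$$V_k(y)\le L_k,\qquad\|F(r_k(y))\|^2\le L_k. \tag{5}$$

Let $\psi_V(x)=x\,[x/V]=\min(x^2/V,|x|)$, which is nonincreasing in $V$. Checking the cases $|x|\le V$ and $|x|>V$ gives, for every $|\beta|\le1$,

$$V[x/V]^2\le\psi_V(x),\qquad\beta x\le\tfrac14V\beta^2+\psi_V(x),\qquad x^2\le V\psi_V(x)+\psi_V(x)^2. \tag{6}$$

Define

$$P(y,z)=\psi_{V(y)}(a(y,z)),\qquad Q(y,z)=\omega(y,z)\,\psi_{V(y)}(b(y,z)).$$

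**LEMMA 1.** *In a step with auxiliary class $z$, the new loss of $y$ minus its old loss is at most*

$$-\tfrac18P(y,z)-\tfrac1{32}Q(y,z)+\tfrac1{16}P(z,y).$$

PROOF. Omitted arguments are $(y,z)$. Let $V=V(y)$, $\alpha=[a/V]$ and $\beta=[b/V]$. The scores of $y$ change by

$$\delta=\tfrac14\alpha z-\tfrac1{16}\omega\beta\,r(z),\qquad\|\delta\|_\infty\le\tfrac14|\alpha|+\tfrac1{16}\omega|\beta|\le1.$$

Let $Y$ be Bernoulli with mean $p_i=p_i(y)$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$\ln\frac{1+e^{h_i+\delta_i}}{1+e^{h_i}}=p_i\delta_i+\ln\mathrm E\,e^{\delta_i(Y-p_i)}\le p_i\delta_i+p_i(1-p_i)\delta_i^2 .$$

So the difference of losses is at most $-\langle r(y),\delta\rangle+V\|\delta\|_\infty^2$. By (6),

$$V\|\delta\|_\infty^2\le\tfrac18V\alpha^2+\tfrac1{128}\omega V\beta^2\le\tfrac18P+\tfrac1{128}Q.$$

By (2), $\langle r(y),r(z)\rangle=a(z,y)-b$. Therefore

$$-\langle r(y),\delta\rangle=-\tfrac14P-\tfrac1{16}Q+\tfrac1{16}\,\omega\beta\,a(z,y).$$

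If $\omega>0$ then $V\ge V(z)$, so (6) gives

$$\omega\beta\,a(z,y)\le\tfrac14\omega V\beta^2+\omega\,\psi_V(a(z,y))\le\tfrac14Q+P(z,y).$$

Adding these bounds gives $-\frac18P-\frac5{128}Q+\frac1{16}P(z,y)$, which implies the claim. □

**LEMMA 2.** *We have $\mathrm E\,L_k\le\ell$ for all $k$, and $\mathrm E\big(\sum_{k\le m}\kappa_k^2\big)^{1/2}\le54\,\ell$.*

PROOF. Let $P_k$, $Q_k$ and $P_k'$ be the values of $P(y,z_k)$, $Q(y,z_k)$ and $P(z_k,y)$ in step $k$. By $(\ast)$, $\mathrm EP_k'=\mathrm EP_k$. Lemma 1 then gives

$$\mathrm E\,L_{k+1}\le\mathrm E\,L_k-\tfrac1{16}\mathrm EP_k-\tfrac1{32}\mathrm EQ_k .$$

This proves the first claim. Since losses are nonnegative, it also shows that $\mathrm E\sum_kP_k'\le16\ell$, and that $W=\sum_k(P_k+Q_k)$ satisfies $\mathrm EW\le32\ell$.

Let $V^*=\max_kV_k(y)$. By (5) and Lemma 1, $V^*\le L_1+\frac1{16}\sum_kP_k'$. Hence $\mathrm EV^*\le2\ell$.

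By convexity, $\kappa^2\le(1-\omega)a^2+\omega b^2$. Using (6) and $\omega\in\{0,\frac12,1\}$, we get

$$\kappa_k^2\le V^*(P_k+Q_k)+P_k^2+2Q_k^2 .$$

Thus $\sum_k\kappa_k^2\le V^*W+2W^2$. By Cauchy–Schwarz,

$$\mathrm E\Big(\sum_k\kappa_k^2\Big)^{1/2}\le\sqrt{\mathrm EV^*\,\mathrm EW}+\sqrt2\,\mathrm EW\le(8+32\sqrt2)\,\ell\le54\,\ell.\qquad\square$$

**LEMMA 3.** *For every $k$, $\mathrm E[s_k(y)\cdot\xi_k(y)]\le1/(2\eta)$.*

PROOF. Condition as in $(\ast)$ and drop the index $k$. By definition,

$$\xi(y)=F(r(y))-\eta\,\kappa(y,z)\,s(z). \tag{7}$$

Let $M_i=\mathrm E[r_i(y)s(y)]\in\mathbb R^d$ and $M=(\frac1n\sum_i\|M_i\|^2)^{1/2}$. Then

$$\mathrm E[s(y)\cdot F(r(y))]=\frac1n\sum_iM_i\cdot f_i\le M .$$

Since $y$ and $z$ are i.i.d. and $s(y)\cdot s(z)$ is symmetric, (3) gives

$$\mathrm E[\kappa(y,z)\,s(y)\cdot s(z)]=\tfrac12\mathrm E\big[\langle r(y),r(z)\rangle\,s(y)\cdot s(z)\big]=\tfrac12M^2 .$$

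Finally, $M-\eta M^2/2\le1/(2\eta)$. □

We now combine the lemmas, omitting the argument $y$. Let $\|v\|\le1$. Projection does not increase the distance to $v$, so whenever $S_k>0$,

$$(v-s_k)\cdot\xi_k\le\frac{\sqrt{S_k}}2\big(\|v-s_k\|^2-\|v-s_{k+1}\|^2\big)+\frac{\|\xi_k\|^2}{2\sqrt{S_k}} .$$

When $S_k=0$ the left side vanishes. The first terms on the right sum to at most $2\sqrt{S_m}$, because $S_k$ is nondecreasing and $\|v-s_k\|^2\le4$. The second terms sum to at most $\sqrt{S_m}$, because each is at most $\sqrt{S_k}-\sqrt{S_{k-1}}$. Maximizing over $v$ gives

$$\Big\|\sum_k\xi_k\Big\|\le\sum_ks_k\cdot\xi_k+3\sqrt{S_m}.$$

By (5), (7) and Lemma 2, $\mathrm E\sqrt{S_m}\le\sqrt{m\ell}+54\eta\ell$. Since $F(y)-\widehat F(y)=\frac1m\sum_k\xi_k$, Lemma 3 yields

$$\mathrm E\|\widehat F(y)-F(y)\|\le\frac1{2\eta}+3\sqrt{\frac\ell m}+\frac{162\,\eta\ell}m=(9+3+9)\sqrt{\frac\ell m}.\qquad\square$$

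## B. PROOF OF THEOREM 2

We first analyze an *ideal run*. In it, $\Lambda$ is a fixed number with $\Lambda\ge\bar L$. The index of the target $y$ and the indices of all draws are independent and uniform on $\{0,\dots,K\}$, so $\mathrm E\,L^*(y)=\bar L$.

We claim that the expected loss at the start of round $j$ is at most $\ell_j$. For $j=0$ the loss is $\ln2\le4D_0$. Suppose the claim holds for $j$. The score map at the start of the round depends only on earlier draws, so Theorem 1 applies. By (1), the expected excess loss after the round is at most

$$42B\sqrt{\ell_j/2^j}=\sqrt{\ell_jD_j}.$$

The expected loss is therefore at most

$$\Lambda+\tfrac14\ell_j+D_j=\tfrac32\Lambda+4D_{j+1}\le\ell_{j+1},$$

which proves the claim.

Since $2^J>(K+1)/4$, the final expected excess loss of the ideal run is at most

$$\sqrt{\ell_JD_J}\le\sqrt{2\Lambda D_J}+2D_J,\qquad\text{where }D_J\le\frac{(84B)^2}{K+1}. \tag{8}$$

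Next we remove the target from the draws. There are $2^{J+1}-1\le K$ draws. Given the target index $t$, none of them equals $t$ with probability at least $(K/(K+1))^K\ge1/e$. Conditioned on this event, the draws are i.i.d. uniform on the auxiliary classes, as in Algorithm 2. The excess loss is nonnegative by (1). So for fixed $\Lambda$, the average excess loss of Algorithm 2 is at most $e$ times (8).

Finally, $\Lambda$ depends on $t$. The numbers $1+\sum_{k\ne t}L^*(y^k)$ are at least $1$ and differ by at most $\ln2$, since $0\le L^*\le\ln2$. Their ratios are below $2$, so $\Lambda$ takes at most two values as $t$ varies. Both lie in $[\bar L,\,2\bar L+2/(K+1)]$. By nonnegativity again, the average excess loss is at most the sum of the bounds for these two values. As $B\ge1$, this sum is $O(B\sqrt{\bar L/K}+B^2/K)$. □

## C. PROOF OF THEOREM 3

Put $\Delta=B\sqrt{\Lambda/K}$. The hypotheses give $10^4/K\le B^2/K\le\Delta\le\Lambda$.

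**Upper bounds.** Theorem 2 gives $\mathcal R_{\rm class}=O(\Delta)$. For $\mathcal R_{\rm label}$ we use the following result of [15]. Consider a nonnegative convex $H$-smooth loss on a Euclidean ball of radius $B$, with optimal risk at most $\Lambda$. Then averaged online gradient descent on $K$ samples has expected excess risk $O(HB^2/K+\sqrt{HB^2\Lambda/K})$. For the log loss with $\|f_i\|\le1$ we may take $H=\frac14$.

**Features for the lower bounds.** Take $G$ blocks, each with $N$ cells containing equal numbers of examples. An example in cell $c$ of block $g$ has feature vector $(e_0+e_g+e_{g,c})/\sqrt3$, where the vectors $e$ are orthonormal. For $v\in\{\pm1\}^N$, the parameter

$$\lambda=\sqrt3\Big(-q\,e_0+q\,e_g+\theta\sum_cv_c\,e_{g,c}\Big) \tag{9}$$

gives score $\theta v_c$ in cell $c$ of block $g$, and score $-q$ outside that block. Its squared norm is $6q^2+3N\theta^2$.

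Set $G=\lceil2/\Lambda\rceil$, so that $\Lambda/3\le1/G\le\Lambda/2$. Set $q=B/3$, so that $\|\lambda\|\le B$ whenever $N\theta^2\le B^2/9$.

Every class below is zero outside one block. Those examples contribute at most $e^{-q}\le1/K\le\Delta/10^4$ to the loss of (9). Inside the block, (9) will have average loss at most $\ln2$. Hence every class satisfies $L^*\le(\ln2)/G+\Delta/10^4\le\Lambda$.

**Class information.** Let $N$ be the power of two in $[2\Lambda K,4\Lambda K)$. Then $G(N-1)\ge K+1$, so we can assign to each $j\in\{0,\dots,K\}$ a distinct pair $(g_j,w_j)$. Here $g_j$ is a block and $w_j$ is a nonconstant row of the Sylvester–Hadamard matrix of order $N$.

Draw independent uniform signs $\sigma_j$. Let $y^j$ indicate the cells $c$ of block $g_j$ with $\sigma_jw_j(c)=1$. All priors equal $1/(2G)$. The co-occurrence of two distinct classes is $1/(4G)$ if they share a block, and $0$ otherwise.

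The input for target $t$ is therefore independent of $\sigma_t$, and every learner has expected loss at least $(\ln2)/G$. Take $v=\sigma_tw_t$ and $\theta=B/(3\sqrt N)\le1$ in (9). Since $\ln(1+e^{-\theta})\le\ln2-\theta/3$,

$$\mathcal R_{\rm class}\ge\frac\theta{3G}-e^{-q}\ge\frac\Delta{54}-\frac\Delta{10^4}.$$

**Labeled examples.** We use Assouad's method. Let $N=\lceil B\sqrt{\Lambda K}\rceil\ge B^2$, and choose a rational $\beta$ between $B/(10\sqrt N)$ and $B/(9\sqrt N)$. Draw $v$ uniformly. In one block, label a fraction $(1+\beta v_c)/2$ of cell $c$ positive, taking the cell size so that this is possible.

The optimal score in that cell is $\theta v_c$, where $\theta=\ln\frac{1+\beta}{1-\beta}\le3\beta$. In particular, $N\theta^2\le B^2/9$.

If two vectors $v$ differ in one coordinate, the Kullback–Leibler divergence between the corresponding laws of the sample is $K\beta\theta/(GN)\le1/54$. By Pinsker's inequality, the sign of the learner's score on cell $c$ differs from $v_c$ with probability at least $\frac14$. In that case its excess loss within the cell is at least $\beta^2/2$, again by Pinsker's inequality. Therefore

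$$\mathcal R_{\rm label}\ge\frac{\beta^2}{8G}-e^{-q}\ge\frac\Delta{4800}-\frac\Delta{10^4}.$$

**Margin.** Use the Hadamard classes with new parameters. Let $N\ge2$ be the largest power of two not exceeding $1/(6\gamma^2)$, and let $G=\lceil(K+1)/(N-1)\rceil$. Taking $q=\theta=1$ in (9) shows that each class has margin $(6+3N)^{-1/2}\ge\gamma$. Every learner has expected error at least $1/(2G)=\Omega(1/(\gamma^2K))$. □

## D. PROOF OF THEOREM 4

Let $T$ be the matrix $A$ with row $t$ divided by $A_{tt}$, and let $\boldsymbol\mu$ have rows $\mu_j$. Then row $t$ of $T\boldsymbol\mu$ is $\mu_t-\hat\mu_t$.

By Cauchy–Schwarz, $A_{tt}\ge1/(\Gamma+I)_{tt}=\frac12$. Write $\Gamma=UU^\top$, where $U$ has rows $u^j/\sqrt n$. In the operator norm, $\|A\|\le1$ and

$$\|AU\|^2=\|A\Gamma A\|\le\max_{x\ge0}\frac x{(1+x)^2}=\frac14. \tag{10}$$

Hence $\|T\|\le2$ and $\|TU\|\le1$.

(a) We have $\boldsymbol\mu=U\Phi$, where $\Phi$ has rows $f_i/\sqrt n$. So $\|T\boldsymbol\mu\|_F\le\|\Phi\|_F\le1$, which is the upper bound.

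For the lower bound, take $u^j=\sigma_jw_j$, with independent uniform signs $\sigma_j$ and distinct nonconstant Hadamard rows $w_j$. Let $f_i=(w_0(i),\dots,w_K(i))/\sqrt{K+1}$. Then $\mu_t=\sigma_te_t/\sqrt{K+1}$, while the input for target $t$ is independent of $\sigma_t$. Every estimator thus has mean squared error at least $1/(K+1)$.

(b) Now $U$ is built from the external sample and normalized by $\sqrt{n'}$. Let $\boldsymbol\mu^*$ have rows $\mathrm E_{\mathcal D}[u^jf]$. Let $\boldsymbol\mu'=U\Phi'$, where the rows of $\Phi'$ are the values of $wf/\sqrt{n'}$ on the external examples. The matrix of errors is

$$(\boldsymbol\mu^*-\boldsymbol\mu)+T(\boldsymbol\mu-\boldsymbol\mu^*)+T(\boldsymbol\mu^*-\boldsymbol\mu')+TU\Phi'.$$

The rows of $\boldsymbol\mu$ and $\boldsymbol\mu'$ are unbiased sample averages for the rows of $\boldsymbol\mu^*$. Their mean squared errors are at most $1/n$ and $\rho^2/n'$, respectively. Also $\mathrm E\|\Phi'\|_F^2=\rho^2$. The triangle inequality for the norm $(\mathrm E\|\cdot\|_F^2/(K+1))^{1/2}$ completes the proof. □

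## E. PROOF OF THEOREM 5

For $x\in\mathbb R^n$ we have $\|F(x)\|^2=\langle x,Sx\rangle$, where $S_{ii'}=f_i\cdot f_{i'}/n$. As the features vary, $S$ ranges over all positive semidefinite matrices of trace at most $1$. This set is compact and convex, so the maximum defining $\gamma_\epsilon$ is attained.

(a) Use the maximizing features. By block inversion, (4) can be written as

$$\hat\mu_t^\top=c^\top(\Gamma_{-t}+I)^{-1}\boldsymbol\mu_{-t},\qquad c=(\langle u^t,u^k\rangle)_{k\ne t},$$

where the subscript $-t$ removes the target.

The errors in the reports change each entry of $c$ by at most $6\tau$. By (10), applied to the auxiliary classes, they change $\hat\mu_t$ by at most $3\tau\sqrt K\le\gamma_\epsilon/2$.

Output the $y\in\mathcal H$ for which $F(2y-\mathbf 1)$ is nearest to the computed estimate. For far classes these vectors are at least $2\gamma_\epsilon$ apart. So the output can be far from $y^t$ only if the estimate from exact reports has error at least $\gamma_\epsilon/2$. By Theorem 4(a), this happens for at most $4/\gamma_\epsilon^2$ targets.

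(b) By the minimax theorem, there is a distribution $\nu$ on far pairs such that $\mathrm E_\nu\langle y-y',S(y-y')\rangle\le\gamma_\epsilon^2$ for every admissible $S$. Taking $S$ of rank one gives

$$\mathrm E_\nu\langle y-y',v\rangle^2\le\gamma_\epsilon^2\langle v,v\rangle\qquad\text{for all }v\in\mathbb R^n .$$

Draw $K+1$ independent pairs from $\nu$, and choose $y^t$ from pair $t$ by a fair coin. Call $t$ *ambiguous* if the difference of pair $t$ has inner product at most $\tau$ in absolute value with $\mathbf 1$ and with every $y^k$, $k\ne t$. This event does not depend on coin $t$. By Markov's inequality and a union bound, its probability is at least $1-(K+1)\gamma_\epsilon^2/\tau^2\ge\frac12$.

For an ambiguous target, report the class information of the first member of its pair, and otherwise report the truth. These reports are within the allowed error. When $t$ is ambiguous, the learner's input is independent of coin $t$. No classifier has error at most $\epsilon/2$ on both members of a far pair, so the learner then fails with probability at least $\frac12$. The expected fraction of failures is at least $\frac14$, and some fixed choice of pairs and coins achieves this. □
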